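\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\Cluster}{Cluster}

\title{Limits of exact selective inference for clustering\\ with unknown variance}
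\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian data with unknown variance, the truncated F test of \citet{yb} compares two estimated clusters with a p-value that is exactly uniform under the null. We ask how much power any exact test can have. We consider hierarchical clustering with five standard linkages and globally optimal $K$-means, condition only on the final partition, and assume that the two tested clusters contain at least three points in total. The answer changes at $K=4$ clusters. For $K\le 3$, the worst-case power of the truncated F test tends to one as the tested clusters move away from each other and from the remaining data. For $K\geq 4$, no exact test has worst-case power above its level, at any separation; here the means may vary within clusters. The same is true of every valid test if the untested points may have an arbitrary different variance. If the two noise levels differ by a factor of at most $\kappa$, then for fixed sample size and dimension the minimax separation has order $\kappa$. When $K\ge4$ and the tested clusters are true Gaussian groups at random locations, we find the limiting power envelope of exact tests, show that it is below one, and give a test that attains it. Finally, for $3$-means run on two equal groups in dimension $q$, the power of the level-$\alpha$ truncated F test tends to $\alpha^{2/(3\pi q)}$ as the separation and then the sample size grow, while the power of the conservative plug-in test tends to one.
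\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering algorithm returns clusters whether or not the data contain any, so a test for a difference between two clusters has to account for the way they were found. Selective inference does this by conditioning on the output of the algorithm; see \citet{fst} for the general framework and \citet{npw} for a recent review. The standard model consists of independent observations
\begin{equation}\label{eqn:model}
X_i\sim\cN(\mu_i,\sigma^2\bI_q),\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
which the algorithm divides into clusters $C_1,\dots,C_K$. For known $\sigma$, \citet{gbw} give a selective test after hierarchical clustering, and \citet{cw} give one after Lloyd's algorithm. These works and \citet{gd} also study plug-in estimates of the variance, with asymptotic guarantees.

\citet{yb} remove the need to know $\sigma$. They test the hypothesis
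\begin{equation}\label{eqn:null}
H_0':\ \mu_i=\mu_{i'}\textnormal{ for all }i,i'\in C_1\cup C_2
\end{equation}
with a truncated F statistic. Their test is \emph{exact}: given the clustering, it rejects with probability $\alpha$ at every null value of $(\mu,\sigma)$. \citet{yh} extend the construction to several pairs of clusters. \citet{cg} extend it to an unknown covariance matrix, and show how to condition on less information. In the simulations of \citet{yb}, which use $K\in\{2,3\}$, the truncated F test is never less powerful than the conservative plug-in test, and the authors ask when it gains power. To our knowledge, no bound is known on the power that exact tests of $H_0'$ can reach.

In this work we give such bounds, and show that they are sharp. They cover the six clustering procedures listed in Section~\ref{sec:setting}, and assume $|C_1|+|C_2|\geq3$.
\begin{itemize}
\item Suppose that $C_1$ and $C_2$ are far from each other and from all other clusters, relative to both the noise and the spread of the means within clusters. If $K\le3$, the worst-case power of the truncated F test tends to one with the separation. If $K\ge4$, the worst-case power of every exact test is at most $\alpha$ (Theorem~\ref{thm:minimax}).
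\item For $K\geq 4$, the obstruction extends to all valid tests once the noise level outside $C_1\cup C_2$ may differ from the level inside. If the ratio is at most $\kappa$, then a separation of order $\kappa$ is necessary and sufficient, for fixed $n$ and $q$ (Theorem~\ref{thm:minimax}). The case $\kappa=1$ shows that a conservative test escapes the obstruction in model~\eqref{eqn:model}.
\item If $K\ge4$ and $C_1,C_2$ are true Gaussian groups at random, increasingly distant locations, then the best power of an exact test, given the other points, converges to an explicit limit below one (Theorem~\ref{thm:envelope}). In a six-point example with $\alpha=0.05$, the best limiting power is $0.173$. The truncated F test reaches $0.169$, and the known-variance test reaches $1$.
\item For the truncated F test, a loss persists in large samples. When $3$-means is run on two equal groups, its power tends to $\alpha^{2/(3\pi q)}$ as the separation and then $n$ tend to infinity. The power of the plug-in test tends to one (Theorem~\ref{thm:large}).
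\end{itemize}

The closest earlier observations concern other models. \citet[Section 4.2]{fst} note that, in the saturated regression model, the conditioning needed to eliminate an unknown variance leaves too little information for a useful test. \citet{kl} show that polyhedral selective intervals can have infinite expected length, even for known variance. Outside selective inference, \citet{andrews} shows that tests of moment inequalities that are similar on the boundary have poor power. Our first step is the classical completeness argument for similar tests \citep[Chapter 4]{lr}. What is specific to clustering is that two untested clusters, left unmerged by the algorithm, cap the radius of the tested ones.

Section~\ref{sec:background} reviews the existing tests and defines the classes of tests that we compare. Section~\ref{sec:main} states the bounds, and Section~\ref{sec:examples} works out two examples. Section~\ref{sec:discussion} discusses limitations and open questions. All proofs are in the Appendix.

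\section{Background: exact tests after clustering}\label{sec:background}

Fix a level $\alpha\in(0,1)$ and a partition $\cC=\{C_1,\dots,C_K\}$ of $[n]$ with $K\geq2$. Write $n_k=|C_k|$, $m=n_1+n_2$ and $d=(m-2)q$. We assume $m\ge3$ throughout. The selection event is
\[A=\{x\in\R^{n\times q}:\Cluster(x)=\cC\}.\]
We write $\bar x_k$ for the average of the rows of $x$ in $C_k$, and call it the center of $C_k$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

\subsection{The method of \citet{yb}}

Let $\cP_0$ be the projection onto the span of $\one_{C_1}/n_1-\one_{C_2}/n_2$. Let $\cP_1$ be the projection for which row $i$ of $\cP_1x$ is $x_i-\bar x_k$ if $i\in C_k$ with $k\le2$, and is zero otherwise. Let $\cP_2=\bI_n-\cP_0-\cP_1$, and put
\[Y=\cP_1X,\qquad a=\|\cP_0X\|=\sqrt{\tfrac{n_1n_2}{m}}\,\|\bar X_1-\bar X_2\|,\qquad b=\|Y\|,\qquad r=\sqrt{a^2+b^2}.\]
We identify the space in which $Y$ lies with $\R^d$. For $y$ in this space with $\|y\|<r$, define
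\[x(y)=\sqrt{r^2-\|y\|^2}\cdot\frac{\cP_0X}{a}+y+\cP_2X,\qquad \omega(y)=(r^2-\|y\|^2)^{(q-2)/2}.\]
The truncated F test rejects for large values of $(m-2)a^2/b^2$, compared with the values along the curve $t\mapsto x(tY)$. After a change of variables, its guarantee reads as follows.

\begin{theorem}[{\citet[Theorem 2]{yb}}]\label{thm:yb}
Under~\eqref{eqn:model} and $H_0'$, and conditional on $X\in A$, the p-value
\begin{equation}\label{eqn:yb}
P'=\frac{\int_0^1\one\{x(tY)\in A\}\,t^{d-1}\omega(tY)\,\mathsf{d}t}{\int_0^{r/b}\one\{x(tY)\in A\}\,t^{d-1}\omega(tY)\,\mathsf{d}t}
\end{equation}
is uniform on $[0,1]$.
\end{theorem}

We will compare with two tests of \citet{gbw}. The \emph{known-variance test} refers $a$ to the upper tail of $\sigma\chi_q$, truncated to $\{s>0: s\,\cP_0X/a+Y+\cP_2X\in A\}$. The \emph{plug-in test} replaces $\sigma^2$ by $\hat\sigma^2_{\textnormal{all}}=\sum_i\|X_i-\bar X\|^2/\{(n-1)q\}$, where $\bar X$ is the average of all rows.

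\subsection{Clustering procedures and classes of tests}\label{sec:setting}

In all of our results, $\Cluster(\cdot)$ is one of the following procedures.
\begin{itemize}
\item Agglomerative clustering with single, complete, average, centroid or Ward linkage, stopped at $K$ clusters. Average linkage may use Euclidean distances or their squares.
\item $K$-means, by which we mean the partition into $K$ nonempty blocks with the smallest within-block sum of squares.
\end{itemize}
Ties are broken by a fixed ordering of the candidate merges or partitions.

A test is a measurable function $\varphi:A\to[0,1]$, which gives the probability of rejecting. We set $\varphi=0$ outside $A$. Let $\cE_\alpha$ be the class of \emph{exact} tests, those for which
\[\E_{\mu,\sigma}[\varphi(X)\mid X\in A]=\alpha\quad\textnormal{for all $\sigma>0$ and all $\mu$ satisfying $H_0'$}.\]
Any p-value that is uniform given the clustering, or given more information, defines such a test. So does any unbiased level-$\alpha$ test, because the power function is continuous.

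We also consider null distributions with two noise levels, under which the rows are independent and
\begin{equation}\label{eqn:null2}
X_i\sim\cN(\nu,\sigma_0^2\bI_q)\ \textnormal{ for }i\in C_1\cup C_2,\qquad X_i\sim\cN(\mu_i,\sigma_1^2\bI_q)\ \textnormal{ otherwise}.
\end{equation}
For $\kappa\in[1,\infty]$, let $\cV_\alpha(\kappa)$ be the class of tests with $\E[\varphi(X)\mid X\in A]\le\alpha$ under every distribution~\eqref{eqn:null2} with $1/\kappa\le\sigma_0/\sigma_1\le\kappa$. Thus $\cV_\alpha(1)$ consists of all tests that control the selective Type I error in model~\eqref{eqn:model}.

\section{Main results: bounds on power}\label{sec:main}

We use three measures of a configuration $x\in\R^{n\times q}$:
\[\rad(x)=\max_k\max_{i\in C_k}\|x_i-\bar x_k\|,\qquad \sep(x)=\min_{k\ne l}\|\bar x_k-\bar x_l\|,\qquad \iso(x)=\min_{k\le2,\ l\neq k}\|\bar x_k-\bar x_l\|.\]
The last one says how isolated each tested cluster is. It equals $\sep(x)$ when $K\le3$, but can be much larger when $K\ge4$. From here on, $M$ denotes a finite positive constant that depends only on $(n,q,\alpha)$ and may change between appearances.

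\subsection{The role of the untested clusters}

Let $Z$ consist of the rows of $X$ outside $C_1\cup C_2$, and similarly $z$ for $x$. These rows carry information about $\sigma$. Our first lemma says that an exact test must hold its level as if they carried none.

\begin{lemma}\label{lem:cond}
Let $K\ge3$. Then $\cE_\alpha\subseteq\cV_\alpha(\infty)$. Moreover, if $\varphi\in\cV_\alpha(\infty)$, then for each $(\nu,\sigma_0)$ in~\eqref{eqn:null2},
\[\E\big[(\varphi(X)-\alpha)\one\{X\in A\}\mid Z=z\big]\le0\quad\textnormal{for almost every }z.\]
\end{lemma}

Next we describe the selection event given $z$. For $K\ge4$, let $h(z)=\rad(z)+\sep(z)$, where both terms are computed from $C_3,\dots,C_K$ only. Let $\cZ$ be the set of $z$ for which the procedure, run on $z$ alone with $K-2$ clusters, returns $C_3,\dots,C_K$.

\begin{lemma}\label{lem:geom}
Let $\gamma=2+\sqrt{2n}$ for Ward linkage and $K$-means, and $\gamma=4$ otherwise.
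\begin{enumerate}
\item[(a)] If $\sep(x)>\gamma\rad(x)$, then $x\in A$.
\item[(b)] Let $K\ge4$. There is a constant $M_0=M_0(n)\ge2$ such that the following holds outside a null set of values of $z$. If $x\in A$, then $z\in\cZ$. For $z\in\cZ$ there is a positively homogeneous function $\Gamma_z:\R^d\to[0,\infty)$, bounded on the unit sphere, such that $\|y\|\le M_0h(z)\Gamma_z(y)$ for all $y$, and
\begin{align*}
x\in A\ &\Longrightarrow\ \Gamma_z(\cP_1x)\le1,\\
\Gamma_z(\cP_1x)<1\ \textnormal{ and }\ \iso(x)\ge M_0h(z)\ &\Longrightarrow\ x\in A.
\end{align*}
\end{enumerate}
\end{lemma}

Formulas for $\Gamma_z$ are given in~\eqref{eqn:gamma_h} and~\eqref{eqn:gamma_k}. We write $\cB_z=\{y:\Gamma_z(y)\le1\}$. This set contains a neighborhood of the origin, and its radius is at most $M_0h(z)$ no matter how far apart $C_1$ and $C_2$ are.

The two lemmas explain the obstruction. Suppose that $H_0'$ holds and $\sigma$ is much larger than $h(z)$. Given $z$ and the selection event, the centers of $C_1$ and $C_2$ are about $\sigma$ apart, while each cluster has radius $O(h(z))$. Selection alone therefore produces two tight and distant clusters. The evidence against such a large $\sigma$ lies in $z$, and Lemma~\ref{lem:cond} prevents an exact test from using it.

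It does not help to condition only on the event $\{C_1,C_2\in\Cluster(X)\}$. On that event $Z$ determines the other clusters, by Lemma~\ref{lem:geom}(b). The proof of Lemma~\ref{lem:cond} then shows that exactness given this event implies exactness given $A$. Also, the tests of \citet{cg} are valid conditionally on $Z$, so they belong to $\cV_\alpha(\infty)$ when used with our procedures.

\subsection{A conservative test}

To show that our lower bound is sharp, we need a test that does learn about $\sigma$ from all of the clusters. For $1\le\kappa<\infty$, define
\[P^{\textnormal{pool}}_\kappa=\min\left\{1,\ 2^{K+q/2}\left(\frac{2\gamma K\sqrt n\,\kappa\cdot\rad(X)}{\|\cP_0X\|}\right)^{(n-K)q}\right\}.\]

\begin{proposition}\label{prop:pool}
The test $\one\{P^{\textnormal{pool}}_\kappa\le\alpha\}$ belongs to $\cV_\alpha(\kappa)$.
\end{proposition}

This p-value needs no truncation set. We have not tried to optimize its constants.

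\subsection{Minimax power}

For $\Delta>0$, consider the alternatives in model~\eqref{eqn:model} given by
\[\Theta(\Delta)=\big\{(\mu,\sigma):\ \iso(\mu)\ge\Delta\,(\sigma+\rad(\mu)),\ \ \PP_{\mu,\sigma}(X\in A)\ge0.99\big\}.\]
The second requirement excludes alternatives under which $\cC$ is an unlikely output. Any constant in $(0,1)$ could replace $0.99$. The minimax power of a class of tests $\mathcal T$ is
\[\beta(\mathcal T,\Delta)=\sup_{\varphi\in\mathcal T}\ \inf_{(\mu,\sigma)\in\Theta(\Delta)}\E_{\mu,\sigma}[\varphi(X)\mid X\in A].\]

\begin{theorem}\label{thm:minimax}
For each procedure in Section~\ref{sec:setting}, each partition $\cC$ with $m\ge3$, and all $\Delta>0$, the following hold.
\begin{enumerate}
\item[(a)] If $K\le3$, then $\beta(\cE_\alpha,\Delta)\ge1-Me^{-\Delta^2/M}$, and the truncated F test achieves this bound.
\item[(b)] If $K\ge4$, then $\beta(\cE_\alpha,\Delta)=\beta(\cV_\alpha(\infty),\Delta)=\alpha$.
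\item[(c)] If $K\ge4$ and $1\le\kappa<\infty$, then
\[1-Me^{-\Delta^2/(M\kappa^2)}\ \le\ \beta(\cV_\alpha(\kappa),\Delta)\ \le\ \alpha+\frac{M\Delta}{\kappa},\]
and the test based on $P^{\textnormal{pool}}_\kappa$ achieves the bound on the left.
\end{enumerate}
\end{theorem}

In particular, for $K\ge4$ in model~\eqref{eqn:model}, the minimax power of valid tests tends to one as $\Delta\to\infty$, while that of exact tests stays at $\alpha$.

\subsection{The power envelope for true groups}

The worst case in Theorem~\ref{thm:minimax} allows the means to vary within clusters. We now turn to the most favorable situation, in which $C_1$ and $C_2$ are true groups. Let
\begin{equation}\label{eqn:alt}
\theta_k\sim\cN(0,\tau^2\bI_q/n_k),\qquad X_i\mid\theta_1,\theta_2\sim\cN(\theta_k,\sigma^2\bI_q)\quad\textnormal{for }i\in C_k,\ k=1,2,
\end{equation}
with all draws independent of each other and of $Z$. The parameter $\tau$ sets the scale of the separation. We make the locations random so that a test cannot gain by guessing the direction of $\theta_1-\theta_2$. For $z\in\cZ$, let $\pow(\varphi\mid z)=\E[\varphi(X)\mid X\in A,\,Z=z]$ under~\eqref{eqn:alt}.

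Let $\Psi$ be the measure $\cN(0,\sigma^2\bI_d)$. Let $\cB_z^\alpha$ be the intersection of $\cB_z$ with a ball about the origin, with the radius chosen so that $\vol(\cB^\alpha_z)=\alpha\vol(\cB_z)$. Define
\[\beta^*_\alpha(z)=\frac{\Psi(\cB_z^\alpha)}{\Psi(\cB_z)},\qquad \beta^{\textnormal F}_\alpha(z)=\frac{\Psi(\alpha^{1/d}\cB_z)}{\Psi(\cB_z)}.\]
We will see that the first quantity is attained by the p-value
\[P^*=\frac{\int_{\|y\|\le b}\one\{x(y)\in A\}\,\omega(y)\,\mathsf{d}y}{\int_{\|y\|<r}\one\{x(y)\in A\}\,\omega(y)\,\mathsf{d}y}.\]
It differs from $P'$ by integrating over the direction of $Y$ instead of conditioning on it, an idea also used by \citet{fst} and \citet{cg}.

\begin{theorem}\label{thm:envelope}
Take any procedure in Section~\ref{sec:setting}, with $K\ge4$ and $m\ge3$. Fix $\sigma,\tau>0$ and a test $\varphi\in\cV_\alpha(\infty)$, for instance any exact test. For almost every $z\in\cZ$, the following hold.
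\begin{enumerate}
\item[(a)] We have $\pow(\varphi\mid z)\le\beta^*_\alpha(z)+Mh(z)/\tau$, where $\beta^*_\alpha(z)<1$ and
\[\frac{\beta^*_\alpha(z)}{1-\beta^*_\alpha(z)}\le\frac{\alpha}{1-\alpha}\cdot e^{Mh(z)^2/\sigma^2}.\]
\item[(b)] The test $\one\{P^*\le\alpha\}$ is exact, and its power is within $Mh(z)/\tau$ of $\beta^*_\alpha(z)$. The power of the truncated F test is within $Mh(z)/\tau$ of $\beta^{\textnormal F}_\alpha(z)$.
\item[(c)] The known-variance test and the test based on $P_1^{\textnormal{pool}}$ both have power at least $1-M(h(z)+\sigma)/\tau$.
\end{enumerate}
\end{theorem}

Thus the limiting power of the best exact test is set by the untested points. If the algorithm has split some unrelated group, then $\sep(Z)$ is of order $\sigma$. If the other clusters also have radius of order $\sigma$, no amount of separation between $C_1$ and $C_2$ brings the power to one.

\section{Examples}\label{sec:examples}

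\subsection{Groups of size two}

In our first example, the envelope has a closed form. Let $q=2$, and take $L\ge3$ groups of two points each, with independent group means drawn from $\cN(0,\tau^2\bI_2/2)$. Let $K=2L-J$, where $2\le J\le L-1$. As $\tau\to\infty$, each of our procedures recovers the $J$ tightest groups exactly and splits the others. Let $\cC$ be the partition in which groups $1,\dots,J$ are intact, and let $C_1$ and $C_2$ be groups $1$ and $2$.

\begin{proposition}\label{prop:pairs}
Let $\alpha\le1/2$, and let $T$ be the $(J+1)$-st smallest of $L$ independent standard exponential variables. In the example above, as $\tau\to\infty$,
\begin{align*}
\sup_{\varphi\in\cE_\alpha}\E[\varphi(X)\mid X\in A]&\to\E\left[\frac{1-(1+\sqrt{2\alpha}\,T)e^{-\sqrt{2\alpha}\,T}}{(1-e^{-T})^2}\right],\\
\PP(P'\le\alpha\mid X\in A)&\to\E\left[\frac{(1-e^{-\sqrt\alpha\,T})^2}{(1-e^{-T})^2}\right],
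\end{align*}
and the power of the known-variance test tends to one. For $L=3$ and $K=4$, the two limits are
\[\frac{6\alpha}{(1+\sqrt{2\alpha})^2}\qquad\textnormal{and}\qquad\frac{6\alpha}{(1+\sqrt\alpha)(1+2\sqrt\alpha)}.\]
\end{proposition}

If we then let $L\to\infty$ with $J/L\to p\in(0,1)$, we have $T\to-\log(1-p)$ in probability. Table~\ref{tab:pairs} evaluates the limits. Even when $99\%$ of the groups are recovered exactly, the best exact test rejects less than half of the time. The truncated F test is close to the envelope in each case, so almost none of its loss here comes from its additional conditioning.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\hline
 & $L=3$, $K=4$ & $p=0.5$ & $p=0.9$ & $p=0.99$\\
\hline
Truncated F test & 0.169 & 0.08 & 0.20 & 0.42\\
Best exact test & 0.173 & 0.08 & 0.20 & 0.44\\
Known-variance test & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\caption{Power at infinite separation for $\alpha=0.05$, computed from Proposition~\ref{prop:pairs}.}\label{tab:pairs}
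\end{table}

\subsection{Two large groups and one cluster too many}

Our second example concerns the truncated F test alone, and shows that a large sample need not repair it. Take model~\eqref{eqn:model} with $n=2N$, where $N$ of the means equal $0$ and the other $N$ equal $\delta e_1$. Run $K$-means with $K=3$. For large $\delta$, one group is recovered and the other is split in two. Let $C_2$ be the largest cluster, and let $C_1$ be whichever of the other two contains the smallest index among them. Theorem~\ref{thm:minimax}(a) does not apply, since $C_1$ is not isolated from $C_3$.

\begin{theorem}\label{thm:large}
In this example, for fixed $q$, $\sigma$ and $\alpha$,
\[\lim_{N\to\infty}\limsup_{\delta\to\infty}\Big|\PP(P'\le\alpha)-\alpha^{2/(3\pi q)}\Big|=0.\]
In the same iterated limit, the known-variance test, the plug-in test and the test based on $P_1^{\textnormal{pool}}$ all reject with probability tending to one.
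\end{theorem}

For $\alpha=0.05$ the limit is $0.53$ when $q=1$ and $0.73$ when $q=2$. The ordering of the truncated F and plug-in tests that \citet{yb} observed in their simulations can therefore be reversed.

\section{Discussion}\label{sec:discussion}

We have shown that, with four or more clusters, an exact test with unknown variance cannot be relied on to detect even an arbitrarily large difference. The remedy is to borrow information about the noise from the untested clusters. In model~\eqref{eqn:model} this costs little. If we reject when $P'\le\alpha-\epsilon$ or $P_1^{\textnormal{pool}}\le\epsilon$, then the null rejection probability stays in $[\alpha-\epsilon,\alpha]$, and the worst-case power over $\Theta(\Delta)$ tends to one. Theorem~\ref{thm:minimax}(c) shows that any such remedy depends on an assumption linking the noise levels of different clusters.

Several questions remain. Our constants depend on $n$ and $q$, and we have not determined how the envelope $\beta^*_\alpha$ behaves when the tested groups are large. Our results for $K$-means concern the global optimum, and do not cover Lloyd's algorithm. It would also be useful to find a conservative test with the guarantee of Proposition~\ref{prop:pool} and with constants small enough for moderate separations.

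\appendix

\section{Proofs}

We record three elementary facts. First, $n_1n_2/m\ge1/2$, so $a\ge\iso(X)/\sqrt2$. Second, in passing from $X$ to $x(y)$, each of the centers of $C_1$ and $C_2$ moves by at most
\begin{equation}\label{eqn:move}
\big|\sqrt{r^2-\|y\|^2}-a\big|\le\big|\|y\|^2-b^2\big|/a.
\end{equation}
Third, the standard normal distribution function satisfies
\begin{equation}\label{eqn:Phi}
4\Phi(s)(1-\Phi(s))\ge e^{-s^2},\quad\textnormal{with equality only at }s=0.
\end{equation}
Indeed, $(2\Phi(s)-1)^2$ is the standard Gaussian measure of the square $[-|s|,|s|]^2$, and $1-e^{-s^2}$ is the measure of the disc that circumscribes it.

\subsection{Proof of Lemma~\ref{lem:cond}}

Fix $(\nu,\sigma_0)$. Let $g(z)$ be the integral of $(\varphi-\alpha)\one_A$ over the rows in $C_1\cup C_2$, with the other rows held at $z$. This function is bounded and does not depend on the distribution of $Z$.

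If $\varphi\in\cE_\alpha$, then $\E[g(Z)]=0$ whenever $Z$ is Gaussian with covariance $\sigma_0^2\bI$ and any mean. The Gaussian location family is complete, so $g=0$ almost everywhere. Hence $\E[g(Z)]=0$ for every $\sigma_1$, and $\varphi\in\cV_\alpha(\infty)$.

If $\varphi\in\cV_\alpha(\infty)$, then the convolution of $g$ with $\cN(0,\sigma_1^2\bI)$ is nonpositive everywhere, for every $\sigma_1$. It converges to $g$ almost everywhere as $\sigma_1\to0$, so $g\le0$ almost everywhere. \qed

\subsection{Proof of Lemma~\ref{lem:geom}}

We discard the null set of $z$ for which $h(z)=0$, or two rows coincide, or two different partitions of the rows have the same within-block sum of squares.

\paragraph{Agglomerative clustering.} Taking square roots where necessary, we express the linkage $D(G,G')$ between two sets of points in units of length. For Ward linkage, this is the distance between the centroids times $\{2|G||G'|/(|G|+|G'|)\}^{1/2}$, a factor that lies in $[1,\sqrt{n/2}]$. All five linkages satisfy
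\begin{equation}\label{eqn:link}
\operatorname{dist}(\operatorname{conv}G,\operatorname{conv}G')\ \le\ D(G,G')\ \le\ (\gamma/2-1)\diam(G\cup G').
\end{equation}

For (a), suppose that the current partition strictly refines $\cC$. By~\eqref{eqn:link}, a merge inside some $C_k$ is available at height at most $(\gamma-2)\rad(x)$. Every other kind of merge has height at least $\sep(x)-2\rad(x)$, which is larger. So the algorithm ends at $\cC$.

For (b), consider three separate runs of the algorithm: on $C_1$ and on $C_2$ until one cluster remains, and on $z$ until $K-3$ clusters remain. The largest merge height in the first two runs depends only on $y=\cP_1x$; call it $H(y)$. Let $H^+(z)>0$ be the largest merge height in the third run, and set
\begin{equation}\label{eqn:gamma_h}
\Gamma_z(y)=H(y)/H^+(z).
\end{equation}
This function is positively homogeneous, and it is bounded on the unit sphere by~\eqref{eqn:link}. The left side of~\eqref{eqn:link} gives $\diam(G\cup G')\le\diam G+\diam G'+D(G,G')$. Hence $C_1$ and $C_2$ have diameter at most $nH(y)$, and $\|y\|\le n^{3/2}H(y)$. For $z\in\cZ$, all merges of the third run but the last take place inside one of $C_3,\dots,C_K$. The last is no higher than the linkage between the two of these clusters whose centers are closest. So the right side of~\eqref{eqn:link} gives $H^+(z)\le\gamma h(z)$, and therefore $\|y\|\le\gamma n^{3/2}h(z)\Gamma_z(y)$.

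As long as the run on $x$ has not merged across the three sets of rows, it interleaves the three separate runs, because the best merge overall is also the best merge within its own set. If $x\in A$, this holds until the end, so $z\in\cZ$. In addition, whenever a merge inside $C_1$ or $C_2$ is made, the next merge of the third run is available at height at most $H^+(z)$. Thus $H(y)\le H^+(z)$.

Conversely, suppose that $z\in\cZ$ and $H(y)<H^+(z)$. Then $\rad(x)\le\gamma n^{3/2}h(z)$. If $M_0$ is large enough and $\iso(x)\ge M_0h(z)$, then $\iso(x)-2\rad(x)>H^+(z)$. While the current partition refines $\cC$, a merge across the three sets is therefore never chosen, since the next merge of the third run is lower. Moreover, the third run cannot make its highest merge until the first two runs have finished, and so it cannot make its last merge before then. Once those two runs have finished, the algorithm stops as soon as $z$ is divided into $K-2$ clusters. Hence $x\in A$.

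\paragraph{$K$-means.} Call the within-block sum of squares of a partition its cost. The cost of $\cC$ is at most $n\rad(x)^2$. A block that contains two points at distance $t$ costs at least $t^2/2$. Every other partition into $K$ blocks has a block that meets two of the $C_k$, so under the hypothesis of (a) its cost is at least $(\sep(x)-2\rad(x))^2/2>n\rad(x)^2$. This proves (a).

For (b), let $W_j(\cdot)$ be the smallest cost of a set of points with at most $j$ blocks. Let $y^{(1)}$ and $y^{(2)}$ be the rows of $y$ in $C_1$ and $C_2$, and set
\begin{equation}\label{eqn:gamma_k}
\Gamma_z(y)^2=\max_{\substack{i,j\ge1\\ 3\le i+j\le K-1}}\frac{\|y\|^2-W_i(y^{(1)})-W_j(y^{(2)})}{W_{K-i-j}(z)-W_{K-2}(z)}.
\end{equation}
The denominators are positive because we have excluded ties. So $\Gamma_z$ is positively homogeneous and bounded on the unit sphere. Splitting point $l$ off from its cluster lowers the cost by at least $\|y_l\|^2$. For $z\in\cZ$, merging the two closest clusters shows that $W_{K-3}(z)-W_{K-2}(z)\le n\,h(z)^2$. The terms with $i+j=3$ thus give $\|y\|\le n\,h(z)\Gamma_z(y)$.

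If $x\in A$, then $\cC$ minimizes the cost among partitions with at most $K$ blocks. Comparing it with those that use at most $i$, $j$ and $K-i-j$ blocks on $C_1$, $C_2$ and $z$ gives $z\in\cZ$ and $\Gamma_z(y)\le1$. Conversely, if $z\in\cZ$ and $\Gamma_z(y)<1$, then $\cC$ is strictly better than every other $K$-block partition that keeps the three sets apart. Also $\rad(x)\le n\,h(z)$. If $M_0$ is large enough and $\iso(x)\ge M_0h(z)$, every remaining partition costs at least $(\iso(x)-2\rad(x))^2/2>n\rad(x)^2$. Hence $x\in A$. \qed

\subsection{Proof of Proposition~\ref{prop:pool}}

Both $A$ and the p-value are scale invariant, so we may assume $\min(\sigma_0,\sigma_1)=1$ in~\eqref{eqn:null2}. Then $\sigma_0\le\kappa$. All probabilities in this proof are unconditional.

The residuals $X_i-\bar X_k$ from all $K$ clusters form a Gaussian vector in a space of dimension $d'=(n-K)q$. It has some mean $\zeta$ and a covariance $\Sigma\succeq\bI$ on that space, and it is independent of the $K$ centers. The set $\{\rad\le s\}$ is symmetric, so
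\[\PP(\rad(X)\le s)\ \propto\ \int_{\rad(u)\le s}e^{-u^\top\Sigma^{-1}u/2}\cosh(u^\top\Sigma^{-1}\zeta)\,\mathsf{d}u.\]
On this set, $u^\top\Sigma^{-1}u\le ns^2$. For $\lambda\ge1$, we substitute $u/\lambda$ for $u$ and use $\cosh(t/\lambda)\le\cosh t$ to get
\begin{equation}\label{eqn:rad}
\PP(\rad(X)\le s/\lambda)\le\lambda^{-d'}e^{ns^2/2}\,\PP(\rad(X)\le s).
\end{equation}

Next, reveal the first coordinates of the centers one at a time. They are independent Gaussians, and the $k$-th has variance at least $1/n_k$. To be more than $t$ away from all earlier ones, it must avoid a set of length at most $2(K-1)t$. Among sets of this length, the interval centered at its mean has the largest probability. By~\eqref{eqn:Phi}, it avoids the set with probability at least $\frac12e^{-n_k(K-1)^2t^2}$. Hence
\begin{equation}\label{eqn:sep}
\PP(\sep(X)>t)\ge2^{-K}e^{-n(K-1)^2t^2}.
\end{equation}

Lemma~\ref{lem:geom}(a) gives $\PP(X\in A)\ge\PP(\rad(X)\le s)\,\PP(\sep(X)>\gamma s)$. Together with~\eqref{eqn:rad} and~\eqref{eqn:sep}, this shows that for all $s>0$,
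\[\PP(\rad(X)\le s/\lambda)\le2^K\lambda^{-d'}e^{n\gamma^2K^2s^2}\,\PP(X\in A).\]
The statistic $a\sim\sigma_0\chi_q$ is independent of $\rad(X)$. We may therefore take $s=a/(2\gamma K\sqrt n\,\kappa)$ and average over $a$, using $\E[e^{a^2/(4\kappa^2)}]\le2^{q/2}$. With $\lambda^{d'}=2^{K+q/2}/\alpha$, the result is $\PP(P_\kappa^{\textnormal{pool}}\le\alpha)\le\alpha\,\PP(X\in A)$, which implies the claim. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{The upper bound in (c).} Let $\QQ$ be the null distribution~\eqref{eqn:null2} with all means zero, $\sigma_0=\kappa$ and $\sigma_1=1$. Under $\QQ$, the variables $\bar X_1$, $\bar X_2$, $Y$ and $Z$ are independent. Each of the fewer than $2K$ differences in the definition of $\iso(X)$ involves $\bar X_1$ or $\bar X_2$, whose coordinates have standard deviation at least $\kappa/\sqrt n$. Looking at first coordinates, we obtain
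\begin{equation}\label{eqn:anti}
\QQ(\iso(X)\le t\mid Y,Z)\le Mt/\kappa.
\end{equation}
Also $\QQ(\|Y\|\le t)\le M(t/\kappa)^d$. By Lemma~\ref{lem:geom}(b), both $\|Y\|$ and $\rad(X)$ are almost surely at most $M_0h(Z)$ on the event $X\in A$. Therefore
\[\QQ\big(X\in A,\ \iso(X)\le\Delta\rad(X)\big)\le M\Delta\kappa^{-d-1}\,\E_\QQ[h(Z)^{d+1}]\le M\Delta\kappa^{-d-1}.\]
In the other direction, Lemma~\ref{lem:geom}(a) and~\eqref{eqn:sep} give
\[\QQ(X\in A)\ge\QQ(\sep(X)>\gamma)\,\QQ(\|Y\|\le1)\,\QQ(\rad(Z)\le1)\ge\kappa^{-d}/M.\]
So the set $G=\{x\in A:\iso(x)>\Delta\rad(x)\}$ satisfies $\QQ(X\notin G\mid X\in A)\le M\Delta/\kappa$.

Now let $\varphi\in\cV_\alpha(\kappa)$, and let $\underline\beta$ be the infimum of its power over $\Theta(\Delta)$. This set of alternatives is nonempty by Lemma~\ref{lem:geom}(a). Almost every $x\in G$ is a Lebesgue point of both $\one_A$ and $\varphi$. For such an $x$, take $\mu=x$ and let $\sigma\to0$. Then $\PP_{x,\sigma}(X\in A)\to1$, so $(x,\sigma)\in\Theta(\Delta)$ for small $\sigma$, and the power at $(x,\sigma)$ tends to $\varphi(x)$. Hence $\varphi\ge\underline\beta$ almost everywhere on $G$, and
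\[\alpha\ge\E_\QQ[\varphi(X)\mid X\in A]\ge\underline\beta\cdot\QQ(X\in G\mid X\in A)\ge\underline\beta-M\Delta/\kappa.\]

\paragraph{Part (b).} By Lemma~\ref{lem:cond}, $\cE_\alpha\subseteq\cV_\alpha(\infty)\subseteq\cV_\alpha(\kappa)$ for every $\kappa$. Letting $\kappa\to\infty$ above shows that both minimax powers are at most $\alpha$. The constant test $\varphi=\alpha$ gives equality.

\paragraph{The lower bound in (c).} Since $a\ge\iso(X)/\sqrt2$, the test of Proposition~\ref{prop:pool} rejects whenever $\iso(X)\ge M\kappa\rad(X)$. Let $(\mu,\sigma)\in\Theta(\Delta)$, and write $s=\sigma+\rad(\mu)$ and $\xi=\max_i\|X_i-\mu_i\|/\sigma$. Then
\[\rad(X)\le(1+2\xi)s,\qquad\iso(X)\ge(\Delta-2\xi)s.\]
So the test rejects unless $1+\xi>\Delta/(M\kappa)$. A Gaussian tail bound for $\xi$, together with $\PP(X\in A)\ge0.99$, gives the claim.

\paragraph{Part (a).} We show that, for every $K$,
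\begin{equation}\label{eqn:ybbound}
P'\le M\big(\rad(X)/\sep(X)\big)^d.
\end{equation}
Let $s_0=\sep(X)/(\gamma+3)$, so that $s_0\le a/2$. We may assume $\sqrt n\rad(X)\le s_0$, since~\eqref{eqn:ybbound} is trivial otherwise. Then $b\le s_0$. For $\|y\|\le s_0$, we have $\rad(x(y))\le s_0$, and~\eqref{eqn:move} gives $\sep(x(y))\ge\sep(X)-2s_0>\gamma s_0$. So $x(y)\in A$ by Lemma~\ref{lem:geom}(a). On this range $\omega$ varies by a bounded factor, because $s_0\le r/2$. Restricting the denominator of~\eqref{eqn:yb} to $t\le s_0/b$ now gives $P'\le M(b/s_0)^d$, which implies~\eqref{eqn:ybbound}.

When $K\le3$ we have $\sep=\iso$. The truncated F test, which is exact by Theorem~\ref{thm:yb}, then rejects whenever $\iso(X)\ge M\rad(X)$. We conclude as in the lower bound in (c), with $\kappa=1$. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}}

Fix $z\in\cZ$ outside the null sets of Lemmas~\ref{lem:cond} and~\ref{lem:geom}. All probabilities below are conditional on $Z=z$, and we write $h$, $\Gamma$ and $\cB$ without the argument $z$. Let $\eta=h/\tau$. We may assume $\eta\le1$ when proving the bounds on power, since they are trivial otherwise.

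\paragraph{Reduction to the residuals.} Let $\PP$ be the distribution~\eqref{eqn:alt}. Let $\QQ$ be the null distribution with $\nu=0$ and $\sigma_0^2=\tau^2+\sigma^2$. Under both, $\bar X_1$, $\bar X_2$ and $Y$ are independent, and $\bar X_k\sim\cN(0,\sigma_0^2\bI_q/n_k)$. The only difference is that $Y$ has covariance $\sigma^2\bI_d$ under $\PP$ and $\sigma_0^2\bI_d$ under $\QQ$. As in~\eqref{eqn:anti},
\begin{equation}\label{eqn:anti2}
\PP(\iso(X)\le t)=\QQ(\iso(X)\le t)\le Mt/\tau.
\end{equation}

Let $\tilde\PP$ and $\tilde\QQ$ be the two distributions conditioned on $Y\in\cB$. This conditioning does not affect the centers, which remain independent of $Y$. The event $I=\{\iso(X)\ge4M_0^2h\}$ depends only on the centers and has probability at least $1-M\eta$. By homogeneity, $\{\Gamma=1\}$ is a null set. So, up to null sets, Lemma~\ref{lem:geom}(b) gives
\[\{Y\in\cB\}\cap I\ \subseteq\ \{X\in A\}\ \subseteq\ \{Y\in\cB\}.\]
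Consequently $\PP(\cdot\mid X\in A)$ and $\QQ(\cdot\mid X\in A)$ are within total variation distance $M\eta$ of $\tilde\PP$ and $\tilde\QQ$, respectively. The density of $Y$ under $\tilde\QQ$ varies over $\cB$ by a factor of at most $e^{M\eta^2}$. Thus $\tilde\QQ$ is within $M\eta$ of the distribution $\mathbb U$ that has the same centers and an independent $Y$ uniform on $\cB$.

\paragraph{Part (a).} By Lemma~\ref{lem:cond}, $\E_\QQ[\varphi\mid X\in A]\le\alpha$, and so $\E_{\mathbb U}[\varphi]\le\alpha+M\eta$. The likelihood ratio of $\tilde\PP$ to $\mathbb U$ is proportional to $e^{-\|Y\|^2/(2\sigma^2)}$. By the Neyman--Pearson lemma, the best power at level $u$ is $F(u)=\beta^*_u(z)$. This function is nondecreasing and concave, with $F(0)=0$ and $F\le1$. In particular $F(u)/u$ is nonincreasing, and it follows that
\begin{equation}\label{eqn:lip}
|F(u)-F(\alpha)|\le|u-\alpha|/\alpha\quad\textnormal{for all }u\in[0,1].
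\end{equation}
Hence $\E_{\tilde\PP}[\varphi]\le\beta^*_\alpha(z)+M\eta$, which gives the bound on power. The bound on the odds holds because $\cB^\alpha_z$ takes up a fraction $\alpha$ of the volume of $\cB$, and the density of $\Psi$ varies over $\cB$ by a factor of at most $e^{M_0^2h^2/(2\sigma^2)}$.

\paragraph{Part (b).} Under~\eqref{eqn:model} and $H_0'$, and before selection, $(a,Y)$ is independent of $(\cP_0X/a,\cP_2X)$. Its density is proportional to $a^{q-1}e^{-(a^2+\|y\|^2)/(2\sigma^2)}$. Changing variables from $a$ to $r$ shows that, given $(r,\cP_0X/a,\cP_2X)$, the density of $Y$ is proportional to $\omega(y)$. Selection restricts this density to $\{y:x(y)\in A\}$. So $P^*$ is the continuous conditional distribution function of $\|Y\|$, evaluated at the observed value, and it is uniform.

Now suppose that $X\in A$ and that $I$ occurs, so that $a\ge2M_0^2h$. For $y\in\cB$ we have $\|y\|\le M_0h\le r/2$, and by~\eqref{eqn:move} each center moves by at most $h/2$ in passing to $x(y)$. Lemma~\ref{lem:geom}(b) then gives
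\[\{\Gamma<1\}\subseteq\{y:x(y)\in A\}\subseteq\cB.\]
On $\cB$, the weight $\omega$ varies by a factor of at most $1+Mh^2/a^2$. Therefore
\[\left|P^*-\frac{\vol(\cB\cap\{y:\|y\|\le\|Y\|\})}{\vol(\cB)}\right|\le\frac{Mh^2}{a^2},\qquad\big|P'-\Gamma(Y)^d\big|\le\frac{Mh^2}{a^2}.\]
Under $\tilde\PP$, the two approximations are independent of $a$, and their distribution functions are $u\mapsto\beta^*_u(z)$ and $u\mapsto\beta^{\textnormal F}_u(z)$. The second also satisfies~\eqref{eqn:lip}, since
\[\beta_u^{\textnormal F}(z)/u\ \propto\ \int_{\cB}e^{-u^{2/d}\|y\|^2/(2\sigma^2)}\,\mathsf{d}y\]
is nonincreasing in $u$. So each power differs from its claimed value by at most $M\eta+M\,\E[\min(1,h^2/a^2)]$. By~\eqref{eqn:anti2}, the last expectation is $\int_0^1\PP(a\le h/\sqrt u)\,\mathsf{d}u\le M\eta$.

\paragraph{Part (c).} On $A$ we have $\rad(X)\le M_0h$, so $P_1^{\textnormal{pool}}\le\alpha$ whenever $\iso(X)\ge Mh$.

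For the known-variance test, suppose that $I$ occurs and $\Gamma(Y)<1$, and put $t=\iso(X)/4<a$. Lowering $a$ by at most $t$ moves each center by at most $t$. By Lemma~\ref{lem:geom}(b), the truncation set therefore contains $[a-t,a]$. The survival function $S$ of $\sigma\chi_q$ is log-concave with $S(0)=1$, so $S(a)\le S(a-t)S(t)$. The p-value is thus at most
\[\frac{S(a)}{S(a-t)-S(a)}\le\frac{S(t)}{1-S(t)},\]
which is at most $\alpha$ once $t\ge M\sigma$. Both claims now follow from~\eqref{eqn:anti2} and the reduction above. \qed

\subsection{Proof of Proposition~\ref{prop:pairs}}

Let $E_l$ be the squared distance between the two points of group $l$, divided by $4\sigma^2$. The $E_l$ are independent standard exponentials, and $\|Y\|^2=2\sigma^2(E_1+E_2)$. Put $T=\min_{l>J}E_l$. As $\tau\to\infty$, the distances between groups diverge in probability. So, outside an event of vanishing probability, $X\in A$ if and only if $\max_{l\le J}E_l<T$. In particular $\PP(X\in A)\to\binom LJ^{-1}$, and the law of $T$ given $X\in A$ converges to the one in the statement.

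When $Z\in\cZ$ and the groups in $Z$ are far enough apart, we have $\Gamma_Z(Y)^2=\max(E_1,E_2)/T$. For~\eqref{eqn:gamma_h}, this holds because each linkage between two single points is their distance. For~\eqref{eqn:gamma_k}, the denominator is $2\sigma^2T$ when $i+j=3$ and is at least $4\sigma^2T$ otherwise, so the maximum is attained with $i+j=3$.

Thus $\cB_Z$ is a product of two discs, and the uniform distribution on it makes $(E_1,E_2)$ uniform on $[0,T]^2$. Since $d=4$ and $\alpha\le1/2$,
\[\cB_Z^\alpha=\{E_1+E_2\le\sqrt{2\alpha}\,T\},\qquad\alpha^{1/d}\cB_Z=\{\max(E_1,E_2)\le\sqrt\alpha\,T\}.\]
So $\beta^*_\alpha(Z)$ and $\beta_\alpha^{\textnormal F}(Z)$ are the two ratios in the statement. At least one group is split in $\cC$, so $h(Z)\le3\sigma\max_l\sqrt{E_l}$, and hence $\E[h(Z)\mid X\in A]/\tau\to0$. Averaging Theorem~\ref{thm:envelope} over $Z$ gives the three limits. For $L=3$ and $J=2$, the density of $T$ is $3e^{-t}(1-e^{-t})^2$, and integration gives the closed forms. \qed

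\subsection{Proof of Theorem~\ref{thm:large}}

Take $\sigma=1$, and hold the noise $X-\mu$ fixed as $\delta$ varies. Call a partition into three blocks \emph{pure} if no block meets both groups. The cost of a pure partition does not depend on $\delta$, and the cost of any other partition diverges. So for large $\delta$ the algorithm returns the best pure partition, which is almost surely unique. We denote it by $\cC$. The quantities $n_k$, $d$, $Y$ and $b$ below refer to this partition and do not depend on $\delta$.

\paragraph{Step 1: the selection event at $\delta=\infty$.} Fix the three centers and the points of $C_3$. Let $f(y)$ be the cost of $\cC$ minus the smallest cost of another pure partition, when the residuals in $C_1\cup C_2$ equal $y$. If $\Pi_{\cC'}$ denotes averaging over the blocks of $\cC'$, and $x$ is the resulting data matrix, then
\[f(y)=\max_{\textnormal{pure }\cC'\ne\cC}\|\Pi_{\cC'}x\|^2-\|\Pi_\cC x\|^2.\]
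The last term does not depend on $y$, so $f$ is convex. It is also invariant under permutations of the rows within $C_1$ and within $C_2$. Averaging $Y$ over these permutations gives zero, so $f(0)\le f(Y)<0$. Finally $f(tY)\to\infty$ as $t\to\infty$, as we see by merging $C_1$ with $C_3$ and splitting one point off $C_2$.

Hence there is a $t_*>1$ such that $f(tY)$ is negative for $0\le t<t_*$ and positive for $t>t_*$. Put $T=t_*^2b^2$. Given $\cC$, the centers, the points of $C_3$ and the direction $Y/b$, the value of $T$ is fixed, and $b^2$ has the $\chi^2_d$ distribution truncated to $[0,T]$.

\paragraph{Step 2: the shape of the clusters.} This step follows the consistency argument of \citet{pollard}. After subtracting its mean, each group is a standard Gaussian sample. The split group is divided by a hyperplane $\{\langle u,\cdot\rangle=s\}$, with $\|u\|=1$, that maximizes the reduction in cost. Empirical moments of order at most two over halfspaces converge uniformly, since halfspaces form a VC class. So the reduction per point converges, uniformly over $u$ and bounded $s$, to
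\[\frac{e^{-s^2}}{2\pi\,\Phi(s)(1-\Phi(s))}.\]
By~\eqref{eqn:Phi}, this has its unique maximum $2/\pi$ at $s=0$. By Cauchy--Schwarz, the reduction in cost is at most twice the sum of squared distances from the points on the smaller side to the group average. Per point, this is uniformly small when $|s|$ and $N$ are large. Hence the optimal $s$ tends to zero in probability as $N\to\infty$.

It follows that, in probability, $n_1/N\to1/2$, the cost of $C_1$ is $N(q-2/\pi)/2+o(N)$, and the cost of $C_2$ is $Nq+o(N)$. Therefore
\begin{equation}\label{eqn:w}
b^2/d\to w:=1-\frac{2}{3\pi q},
\end{equation}
and $\Lambda:=b^2m/(n_1n_2)$ is bounded in probability.

Let $\rho_k=\min_{\|u\|=1}\max_{i\in C_k}\langle Y_i,u\rangle$. With probability tending to one, each sample has a point within $1/4$ of every point of any fixed ball. So $\rho_2\to\infty$ in probability. The center of $C_1$ stays bounded relative to its group mean, and its distance from the hyperplane tends to $\sqrt{2/\pi}>3/4$. A sample point within $1/4$ of $\bar X_1+u/2$ therefore belongs to $C_1$, and so $\rho_1\ge1/4$ with probability tending to one. We conclude that the event $\mathcal G=\{\Lambda\le2\rho_1\rho_2\}$ has probability tending to one.

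\paragraph{Step 3: on $\mathcal G$, we have $P'\to t_*^{-d}$ as $\delta\to\infty$.} We first bound the truncation set. Let $\ell=\|\bar X_1-\bar X_2\|$ and $g=\|\bar X_1-\bar X_3\|$, and note that $b^2/a^2=\Lambda/\ell^2$. Suppose that $t\ge1$ and $x(tY)\in A$, ignoring the at most one value of $t$ at which two centers coincide. In $x(tY)$, the centers of $C_1$ and $C_2$ are at most $\ell$ apart, and the center of $C_1$ has moved by at most
\[\ell\Big(1-\sqrt{1-(t^2-1)b^2/a^2}\Big)\le\Lambda t^2/\ell.\]
In an optimal partition, each point is at least as close to its own center as to any other. Applying this to $C_2$ against $C_1$, and to $C_1$ against $C_3$, gives
\[2t\rho_2\le\ell,\qquad 2t\rho_1\le g+\frac{\Lambda t^2}{\ell}\le g+\frac{\Lambda t}{2\rho_2}.\]
On $\mathcal G$ this forces $t\le g/\rho_1$, a bound that does not depend on $\delta$.

On bounded sets of $t$, the centers move by $O(1/\delta)$ by~\eqref{eqn:move}, and $\omega(tY)/\omega(Y)\to1$ uniformly. By Step 1, $\one\{x(tY)\in A\}\to\one\{t<t_*\}$ for every $t\ne t_*$. Dominated convergence in~\eqref{eqn:yb} gives $P'\to t_*^{-d}$.

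\paragraph{Step 4: the law of $t_*^{-d}$.} We claim that $T/d\to w$ in probability as $N\to\infty$. Since $T\ge b^2$, only an upper bound is needed. Let $F_d$ be the $\chi_d^2$ distribution function, and take $\epsilon>0$ with $w+2\epsilon<1$. By Step 1,
\[\PP\big(T\ge(w+2\epsilon)d,\ b^2\le(w+\epsilon)d\big)\le\E\left[\frac{F_d((w+\epsilon)d)}{F_d((w+2\epsilon)d)}\right].\]
The right side tends to zero by Cram\'er's theorem, because $d\ge(N-1)q$ and the rate function $(v-1-\log v)/2$ is strictly decreasing on $(0,1)$. With~\eqref{eqn:w}, this proves the claim.

By Step 1 again, the conditional density of $V=d\log t_*$ on $(0,\infty)$ is proportional to
\[\exp\Big\{-v+\tfrac T2\big(1-e^{-2v/d}\big)\Big\}.\]
This is at most $e^{-(1-T/d)v}$, and it converges to $e^{-(1-w)v}$ when $d\to\infty$ and $T/d\to w$. Hence
\[\PP(t_*^{-d}\le\alpha)=\PP\big(V\ge\log(1/\alpha)\big)\to\alpha^{1-w}.\]
Since $t_*^{-d}$ has no atoms and $\PP(\mathcal G)\to1$, Step 3 gives the first statement of the theorem.

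\paragraph{Step 5: the other tests.} As $\delta\to\infty$, we have $a\to\infty$ while $\rad(X)$ stays fixed, so $P_1^{\textnormal{pool}}\to0$. The best pure partition is strictly best, so for large $\delta$ the truncation set of the known-variance test contains $[a-\epsilon,a]$, for some $\epsilon>0$ that does not depend on $\delta$. Its p-value therefore tends to zero as well.

For the plug-in test, multiply $\cP_0X$ by a fixed $u>0$ with $u\ne1$. All distances between the three centers then grow linearly in $\delta$. By Lemma~\ref{lem:geom}(a), $ua$ lies in the truncation set for large $\delta$. Moreover, $a^2/\hat\sigma^2_{\textnormal{all}}\to2(2N-1)q\,n_1/m$. By dominated convergence, the plug-in p-value tends to the untruncated $\chi_q^2$ tail probability at this value. Since $n_1/m\to1/3$, that tail probability tends to zero in probability as $N\to\infty$. \qed

\end{document}
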